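# Second Order Conditions for Continuous and Bang-Bang Controls with a Two-Parameter Family of Multipliers: Limits of the Riccati Approach

Claude

*Autonomous unpublished manuscript*

**Abstract** The sufficient condition of Osmolovskii and Maurer for problems with continuous and bang-bang controls involves a maximum of quadratic forms over a set of multipliers, whereas their Riccati test examines one form. We determine the cost of closing this gap for normal extremals with fixed initial state, terminal equality constraints and a two-parameter family of multipliers. The condition is then equivalent to the solvability of a cycle of Riccati equations. If $\varepsilon$ is the coercivity constant relative to the size of the forms, $O(\varepsilon^{-1/2})$ equations suffice. An example with five states and one switching shows that other equations cannot do substantially better. Every valid test that consists of separate conditions on two parts of the time interval, and accepts all instances with constant $\varepsilon$, must pass at least a constant times $\varepsilon^{-1/2}$ bits between the parts. On the example this is attained up to a logarithm. Under an o-minimal regularity assumption, no such test with finitely many real parameters accepts all instances that satisfy the sufficient condition.

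## 1 Introduction

When Lagrange multipliers are not unique, second order sufficient conditions allow the multiplier to depend on the critical direction; see Milyutin, Osmolovskii [11]. Osmolovskii and Maurer [13, Theorem 1] give such a condition, called Condition $\mathcal B$, for problems with a continuous and a bang-bang control component. To verify it, they solve a Riccati equation with jumps [13, Theorem 2]. Like the tests of Maurer, Pickenhain [10], Zeidan [17] and Osmolovskii, Lempio [12], this uses a single multiplier. In this paper, we ask whether some larger system of equations can reach the full strength of Condition $\mathcal B$.

For a segment of multipliers on a critical subspace, one multiplier is enough by a lemma of Yuan [16]. For larger sets this fails already in mathematical programming; cf. Anitescu [4]. Dmitruk [6] developed Jacobi-type conditions for a maximum of forms, expressed by the absence of solutions of an Euler–Jacobi problem. For piecewise regular extremals of corank $r$, Agrachev and Motta [3] recently proved optimality in the absence of conjugate points and nonoptimality when the Maslov index is at least $r$. These two criteria leave the intermediate indices undecided.

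We treat the first case beyond Yuan's lemma, a two-dimensional set of multipliers, in the setting of [13, Sect. 4]. The qualitative geometry behind our upper bound is known in finite dimensions. Bundles of negative directions appear in Agrachev [1] and Agrachev, Lerario [2]. A convex oval associated with three quadrics appears in Blekherman, Dunbar [5]. We give a direct proof in Hilbert space and obtain from it a Riccati test of controlled size. The lower bound uses the fooling set method of communication complexity [9]. Its exponent is the one familiar from the approximation of planar convex sets; cf. Dudley [8].

Sect. 2 recalls the problem and the Riccati test. In Sect. 3, we show that Condition $\mathcal B$ is equivalent to the existence of a cycle of Riccati equations, and we bound its length (Theorem 1). Sect. 4 introduces sweep tests, a class which contains the Riccati tests, and gives an upper bound on their size (Theorem 2). Sect. 5 contains the example and the lower bounds (Theorem 3).

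## 2 Control Problem and Quadratic Conditions

### 2.1 The Problem and Its Multipliers

On a fixed interval $[t_0,t_f]$ we consider the problem

$$\text{Minimize } J(x(t_f)),\qquad x(t_0)=x_0,\qquad K(x(t_f))=0, \tag{1}$$

$$\dot x=f(t,x,u,v)=a(t,x,v)+B(t,x,v)u,\qquad u\in U. \tag{2}$$

Here $x\in\mathbb R^n$, the data are of class $C^2$, $U$ is a convex polyhedron and $v$ is unconstrained. Let $\Pi$ be an admissible process with continuous $v$ and piecewise constant $u$. Its switching times are $t_1<\dots<t_s$, and $[\,\cdot\,]^k$ denotes the jump at $t_k$.

Put $H=\psi f$ and $l=J+\beta K$. Let $M_0$ be the set of $\lambda=(\beta,\psi)$ such that $\dot\psi=-H_x$, $\psi(t_f)=l_x$, and $(u(t),v(t))$ minimizes $H$. We assume $M_0\ne\emptyset$. This set is convex, and its dimension is at most the number of terminal constraints. Set

$$D^k(H)=-\frac{d}{dt}\Big(\psi(t)B(t,x(t),v(t_k))[u]^k\Big)\Big|_{t=t_k}.$$

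We denote by $M_+$ the convex set of all $\lambda\in M_0$ such that:

- (a) the minimizer of $H$ is unique for $t\ne t_k$, and at $t_k$ the minimizers form the segment $[u^{k-},u^{k+}]\times\{v(t_k)\}$;
- (b) $H_{vv}$ is uniformly positive definite along $\Pi$;
- (c) $D^k(H)>0$ for all $k$.

This is the set $\mathrm{Leg}_+(M_0^+)$ of [13], with the cost multiplier scaled to one. The whole segment has to be admitted in (a), since $H$ is affine in $u$.

### 2.2 Critical Cone and Quadratic Form

Let $\mathcal Z=\mathbb R^s\times L^2$, with squared norm $\gamma(\bar z)=|\xi|^2+\|\bar v\|_2^2$. Each $\bar z=(\xi,\bar v)$ determines $\bar x$ by

$$\dot{\bar x}=f_x\bar x+f_v\bar v,\qquad [\bar x]^k=[\dot x]^k\xi_k,\qquad \bar x(t_0)=0. \tag{3}$$

Write $\bar x_f=\bar x(t_f)$ and $\bar x^k_{av}=(\bar x^{k-}+\bar x^{k+})/2$. The critical cone is the subspace $\mathcal K=\{\bar z: K'\bar x_f=0\}$. The quadratic form [13, (49)] is

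$$\begin{aligned}\Omega(\lambda,\bar z)={}&\langle l_{xx}\bar x_f,\bar x_f\rangle+\sum_k\big(D^k(H)\xi_k^2-2[\dot\psi]^k\bar x^k_{av}\xi_k\big)\\&+\int_{t_0}^{t_f}\big(\langle H_{xx}\bar x,\bar x\rangle+2\langle H_{xv}\bar v,\bar x\rangle+\langle H_{vv}\bar v,\bar v\rangle\big)\,dt.\end{aligned} \tag{4}$$

**Definition 1.** *Condition $\mathcal B$ holds with constant $C>0$* if there is a nonempty compact set $M\subset M_+$ such that

$$\max_{\lambda\in M}\Omega(\lambda,\bar z)\ge C\gamma(\bar z)\qquad\text{for all }\bar z\in\mathcal K. \tag{5}$$

In [13], the set $M$ may also contain abnormal multipliers. Adding a small multiple of a normal multiplier to every element and rescaling reduces that case to ours.

Condition $\mathcal B$ implies a strict bounded-strong minimum, and in particular a weak local minimum; see [13, Theorem 1] and [14]. Our lower bounds do not depend on this result.

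### 2.3 The Riccati Test for One Form

We say that a form (4) *passes the Riccati test* if there is a symmetric, piecewise $C^1$ matrix $Q(t)$ such that

$$\dot Q+Qf_x+f_x^TQ+H_{xx}-(H_{xv}+Qf_v)H_{vv}^{-1}(H_{vx}+f_v^TQ)=0 \tag{6}$$

between the switching times,

$$[Q]^k=b_k^{-1}q_k^Tq_k,\qquad q_k=([\dot x]^k)^TQ^{k+}-[\dot\psi]^k,\qquad b_k=D^k(H)+q_k[\dot x]^k>0, \tag{7}$$

and $l_{xx}-Q(t_f)$ is nonnegative on $\ker K'$. This is the backward version of [13, Theorem 2]. We need that theorem, together with its standard converse, for arbitrary coefficients.

**Proposition 1.** *Let the coefficients in (3), (4) be continuous between the switching times with one-sided limits, and let $H_{vv}$ be uniformly positive definite. The form passes the Riccati test if and only if it is coercive on $\mathcal K$.*

*Proof.* Let $\Omega_t$ consist of the terms of (4) that belong to times after $t$, with arbitrary $\bar x(t)$. Suppose (6), (7) hold on $[t,t_f]$, and put $\bar h=(H_{vx}+f_v^TQ)\bar x+H_{vv}\bar v$. The $Q$-transformation of [13] gives

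$$\begin{aligned}\Omega_t={}&\langle Q(t)\bar x(t),\bar x(t)\rangle+\langle(l_{xx}-Q(t_f))\bar x_f,\bar x_f\rangle\\&+\sum_{t_k>t}b_k^{-1}(b_k\xi_k+q_k\bar x^{k-})^2+\int_t^{t_f}\langle H_{vv}^{-1}\bar h,\bar h\rangle\,dt.\end{aligned} \tag{8}$$

Forward integration recovers $\bar z$ boundedly from $\bar h$ and the numbers $b_k\xi_k+q_k\bar x^{k-}$. Hence (8) with $t=t_0$ implies coercivity.

Conversely, let the form be coercive on $\mathcal K$. Adding $\rho|K'\bar x_f|^2$ with large $\rho$ makes it coercive on $\mathcal Z$. Include this term in $l_{xx}$ and integrate backwards from $Q(t_f)=l_{xx}$.

As long as the solution exists, (8) shows that $\langle Q(t)y,y\rangle$ is the minimum of $\Omega_t$ subject to $\bar x(t)=y$. By coercivity, this minimum is bounded uniformly for $|y|\le1$, so $Q$ cannot blow up. At $t_k$, the number $b_k$ is the minimum of the form over variations that vanish before $t_k$ and have $\xi_k=1$. Thus $b_k>0$, and the integration continues to $t_0$. ∎

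## 3 Cycles of Riccati Equations

### 3.1 Definition and Sufficiency

Consider linear functionals with continuous densities,

$$\ell_i(\bar z)=\sum_k r_{ik}\xi_k+\int_{t_0}^{t_f}r_i(t)\bar v(t)\,dt\quad(i=1,\dots,N),\qquad \ell_{N+1}=-\ell_1.$$

For $\lambda_i\in M_+$ and $\kappa_i\ge0$ put

$$\Omega_i(\bar z)=\Omega(\lambda_i,\bar z)+\kappa_i\,\ell_i(\bar z)\,\ell_{i+1}(\bar z). \tag{9}$$

Append to (3) the two scalar states defined by

$$\dot{\bar y}_j=r_j\bar v,\qquad [\bar y_j]^k=r_{jk}\xi_k,\qquad \bar y_j(t_0)=0\qquad (j=i,i+1).$$

The last term of (9) becomes a terminal term. Hence $\Omega_i$ is a form of type (4) with $n+2$ states.

**Definition 2.** The forms $\Omega_1,\dots,\Omega_N$ are a *Riccati cycle of length $N$* if each of them passes the Riccati test.

The case $N=1$, $\ell_1=0$ is the test of [13].

Every cycle implies Condition $\mathcal B$. Indeed, since $\ell_{N+1}=-\ell_1$, each $\bar z$ satisfies $\ell_i(\bar z)\ell_{i+1}(\bar z)\le0$ for some $i$. For this index, $\Omega(\lambda_i,\bar z)\ge\Omega_i(\bar z)$, and Proposition 1 applies.

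### 3.2 Reduction to a Plane of Variations

For the converse, assume (5) and $\dim M_0\le2$. Replace $M$ by its convex hull, and choose $\Lambda\ge C$ with $|\Omega|\le\Lambda\gamma$ on $M\times\mathcal K$.

We regard $M$ as a set of points $p\in\mathbb R^2$. If $\dim M=2$, John's ellipse theorem provides affine coordinates in which

$$\{|p|\le1\}\subset M\subset\{|p|\le2\}. \tag{10}$$

We write $z$ for elements of $\mathcal K$ and $(z,z')$ for the scalar product. Define

$$A(p,z)=\Omega(p,z)-C\|z\|^2,\qquad \Gamma(p)=-\inf_{\|z\|=1}A(p,z).$$

If $\Gamma(p)\le C/2$ for some $p\in M$, then $\Omega(p,\cdot)\ge C\gamma/2$, and we have a cycle of length one. From now on, let $\Gamma>C/2$ on $M$.

Since $A$ is affine in $p$, there is a quadratic map $g:\mathcal K\to\mathbb R^2$ with

$$A(p',z)=A(p,z)+\langle g(z),p'-p\rangle.$$

Condition (5) says that

$$\text{no } z \text{ satisfies } A(p,z)<0 \text{ for all } p\in M. \tag{11}$$

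Extend $A(p,\cdot)$ linearly to symmetric tensors of finite rank. By compactness, there are finitely many $z_j$ with $\min_jA(p,z_j)<0$ on $M$. By the minimax theorem, some convex combination $Z$ of the tensors $z_j\otimes z_j$ satisfies $A(\cdot,Z)<0$ on $M$. Choose a positive semidefinite $Z$ with this property and of least rank $r$. Let $E$ be its range.

We use the usual rank reduction; cf. Pataki [15]. The map $Z'\mapsto A(\cdot,Z')$, from symmetric tensors over $E$ to affine functions on $M$, is injective. Otherwise we could move $Z$ along its kernel until the rank drops. Therefore

$$r(r+1)/2\le\dim M+1.$$

By (11), $r\ge2$. It follows that $r=2$, $\dim M=2$, and the map is bijective.

The tensors over $E$ with $A(\cdot,Z')<0$ on $M$ form a convex set. This set contains $Z$. By (11), it misses the boundary of the positive semidefinite cone, so all its elements are positive definite.

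In particular, the preimage of the constant function $-1$ equals $e_1\otimes e_1+e_2\otimes e_2$ for some basis of $E$. Identify $E$ with $\mathbb C$ by this basis. Every $A(p,\cdot)$ then has trace $-1$ on $E$, and bijectivity gives

$$g(z)=Tz^2,\qquad A(p,z)=-\tfrac12|z|^2+\langle Tz^2,p-p_0\rangle\qquad(z\in E). \tag{12}$$

Here $T$ is an invertible real linear map and $p_0\in\mathbb R^2$.

We have $p_0\in M$. Otherwise, by separation, some nonzero $z\in E$ would satisfy $\langle Tz^2,p-p_0\rangle\le0$ on $M$, contrary to (11).

### 3.3 A Convex Curve of Multipliers with Index One

For $p\in M$ let $S(p)=\{z:A(p,z)<0\}$. By (11), $g$ does not vanish on this open set. Writing $A(p;z,z')$ for the associated bilinear form, we have

$$z,z'\in S(p),\quad A(p;z,z')\le0\quad\Longrightarrow\quad[z,z']\subset S(p). \tag{13}$$

Call a path from a point $z$ to $\pm z$ *twisted* if $g$ has a nonzero winding number along it. Let $G$ be the set of $p\in M$ for which $S(p)$ contains a twisted path. Equivalently, $p\in G$ if and only if $\arg g$ has no even continuous branch on $S(p)$. By (12), $p_0\in G$.

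**Proposition 2.** *The set $G$ is open in $\mathbb R^2$ and convex. For $p\in\partial G$, the form $A(p,\cdot)$ is not negative definite on any two-dimensional subspace.*

*Proof.* *Openness.* Along a twisted path, $g$ takes every direction. For $p\in\partial M$ this would include an outer normal, contradicting (11). Hence $G\subset\operatorname{int}M$. A path is compact, so it remains in $S(p')$ for all $p'$ near $p$.

*Convexity.* Let $p$ lie between distinct points $p',p''\in G$. Measure the argument $\theta$ of $g$ so that

$$\langle g,p''-p'\rangle=|g|\,|p''-p'|\sin\theta.$$

A twisted path in $S(p'')$, repeated if necessary, contains a subpath on which $\theta$ ranges exactly over $[0,\pi]$ modulo $2\pi$. This subpath lies in $S(p)$, because $A(p,z)\le A(p'',z)$ on it. In the same way, $S(p')$ supplies a path in $S(p)$ on which $\theta$ ranges over $[\pi,2\pi]$ modulo $2\pi$.

Suppose that $\theta$ has an even continuous branch on $S(p)$. Its range then contains two different intervals $[j\pi,(j+1)\pi]$. Hence there are $z,z'\in S(p)$ at which its values are multiples of $\pi$ differing by at least $2\pi$.

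After changing the sign of $z'$ if necessary, (13) gives $[z,z']\subset S(p)$. On this segment, $\langle g,p''-p'\rangle$ is a nonzero polynomial of degree at most two with at least three zeros. This is impossible, so $p\in G$.

*The boundary.* Let $p\in\partial G$, and suppose that $A(p,\cdot)$ is negative definite on a plane $F$. Since $p\notin G$, there is an even continuous branch $\theta$ of $\arg g$ on $F\setminus\{0\}$. Choose $p'\in G$ so close to $p$ that $F\setminus\{0\}\subset S(p')$.

For $z\in S(p')$, the set

$$F_z=\{y\in F\setminus\{0\}:A(p';z,y)\le0\}$$

is nonempty and connected. By (13), we can continue $\theta$ from any $y\in F_z$ along the segment $[y,z]$. The result depends continuously on $y$ and lies in a discrete set, so it is independent of $y$.

This defines an even branch on $S(p')$. It is continuous: if $z_j\to z$, unit vectors $y_j\in F_{z_j}$ accumulate only at points of $F_z$, and continuation depends continuously on the segment. This contradicts $p'\in G$. ∎

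For $p\in\partial G$, the operator of $A(p,\cdot)$ therefore has the simple eigenvalue $-\Gamma(p)$, and the rest of its spectrum is nonnegative. A corresponding unit eigenvector $\zeta$ depends continuously on $p$ up to sign, and

$$A(p,\zeta)=-\Gamma(p),\qquad A(p,z)\ge-\Gamma(p)(z,\zeta)^2. \tag{14}$$

For $\alpha\in[0,\pi]$ put $z(\alpha)=e^{i\alpha}\in E$. Let $p(\alpha)$ be the point where the ray from $p_0$ in the direction $-g(z(\alpha))$ meets $\partial G$. By (12), $p(\alpha)$ runs once around $\partial G$, and $A(p(\alpha),z(\alpha))<0$.

By (14), we can fix the sign of the eigenvector by requiring $(z(\alpha),\zeta(\alpha))>0$. Then $\zeta(\alpha)$ is continuous and

$$\zeta(\pi)=-\zeta(0). \tag{15}$$

### 3.4 Length of the Cycle

Start with $\alpha_1=0$, and write $p_i,\zeta_i,\Gamma_i$ for the values at $\alpha_i$. Let $\alpha_{i+1}$ be the first later parameter at which the angle $\vartheta$ between $\zeta(\alpha)$ and $\zeta_i$ satisfies $\Gamma_i\sin^2\vartheta=C/4$. If there is none, put $\alpha_{i+1}=\pi$.

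By uniform continuity, the construction ends with $\alpha_{N+1}=\pi$. Since $\Gamma_i>C/2$, each angle $\vartheta_i$ between $\zeta_i$ and $\zeta_{i+1}$ is less than $\pi/4$. In particular, $N\ge5$ by (15).

Put $\ell_i(z)=(z,\zeta_i)$ and $\kappa_i=2\Gamma_i/\cos\vartheta_i\le6\Lambda$. By (15), $\ell_{N+1}=-\ell_1$. We can write $\ell_{i+1}=\ell_i\cos\vartheta_i+\ell'\sin\vartheta_i$ with $\|\ell'\|\le1$. Then (14) gives

$$\Omega_i\ge C\gamma+\Gamma_i\big(\ell_i^2+2\ell_i\ell'\tan\vartheta_i\big)\ge(C-\Gamma_i\tan^2\vartheta_i)\gamma\ge\tfrac C2\gamma\quad\text{on }\mathcal K. \tag{16}$$

Coercivity persists when the densities of the $\ell_i$ are replaced by close continuous ones. By Proposition 1, we obtain a Riccati cycle.

It remains to estimate $N$. Put $g_i=g(\zeta_i)$. Then $g_{N+1}=g_1$, and $|g_i|\le\Lambda$ by (10). Adding the inequalities

$$A(p_i,\zeta_{i+1})\ge-\Gamma_i\cos^2\vartheta_i,\qquad A(p_{i+1},\zeta_i)\ge-\Gamma_{i+1},$$

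we find

$$\Gamma_i\sin^2\vartheta_i\le\langle g_i-g_{i+1},p_{i+1}-p_i\rangle. \tag{17}$$

Write $p_{i+1}-p_i=L_id_i$ with $L_i>0$ and $|d_i|=1$. The points $p_i$ lie in cyclic order on a convex curve in the disc of radius two. Hence $\sum L_i\le4\pi$ and $\sum|d_i-d_{i-1}|\le2\pi$, with cyclic indices.

The numbers $\delta_i=\langle g_i-g_{i+1},d_i\rangle$ are nonnegative by (17). Summation by parts yields

$$\sum_i\delta_i=\sum_i\langle g_i,d_i-d_{i-1}\rangle\le2\pi\Lambda.$$

The left side of (17) equals $C/4$ for $i<N$. By the Cauchy–Schwarz inequality,

$$(N-1)\frac{\sqrt C}{2}\le\sum_i\sqrt{L_i\delta_i}\le\sqrt{8\pi^2\Lambda}.$$

Since $1+4\sqrt2\,\pi<19$, we arrive at the following result.

**Theorem 1.** *For problem (1), (2), let $M_0$ be nonempty and of dimension at most two.*

- *(a) Condition $\mathcal B$ holds if and only if a Riccati cycle exists.*
- *(b) If (5) holds and $|\Omega|\le\Lambda\gamma$ on $M\times\mathcal K$ with $\Lambda\ge C$, there is a cycle of length at most $19\sqrt{\Lambda/C}$. If $\dim M\le1$, there is a cycle of length one.*

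## 4 Sweep Tests

### 4.1 Definition

The length in Theorem 1 is unbounded as $C\to0$. One may suspect that better equations would avoid this. To address that possibility, we retain only one feature of the Riccati approach: its conditions are local in time.

Fix a time $\tau\in(t_0,t_f)$ that is not a switching time. A *split family* consists of problems indexed by pairs $(\phi_-,\phi_+)\in\Phi_-\times\Phi_+$, with a common set $U$ and a common process $\Pi$. The dynamics before $\tau$ depend only on $\phi_-$. The dynamics after $\tau$ and the terminal functions depend only on $\phi_+$.

**Definition 3.** A *sweep test* consists of a set $Y$ and two relations $\mathcal R_\pm\subset\Phi_\pm\times Y$. It *accepts* a problem if some $y\in Y$ satisfies both $(\phi_-,y)\in\mathcal R_-$ and $(\phi_+,y)\in\mathcal R_+$.

- The test is *valid* if $\Pi$ is a weak local minimum in every accepted problem.
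- It is *$\varepsilon$-complete* if it accepts every problem that satisfies Condition $\mathcal B$ with constant $\varepsilon$.
- Its *size* is $\log_2|Y|$ bits.

Suppose a criterion asks for a function $y(t)$, continuous at $\tau$, subject to differential equations or inequalities, jump conditions and boundary conditions. If each condition uses only the data at its own time, the criterion is a sweep test with $y=y(\tau)$. Constants, such as multipliers, are counted among the components of $y$.

Riccati cycles are of this kind. So are repeated forward and backward integrations, with $y$ recording everything passed through $\tau$. The work done on either side of $\tau$ is unrestricted.

### 4.2 An Upper Bound

Consider a split family whose problems share the system (3), the matrix $K'$ and a bounded set $M_+$ of dimension at most two. Suppose that the coefficients of (4) are bounded uniformly over the family and over $M_+$. The constants below depend only on the shared data and this bound.

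Let Condition $\mathcal B$ hold with constant $\varepsilon\le1/2$. Sect. 3 provides $N=O(\varepsilon^{-1/2})$ forms satisfying (16), with $\|\ell_i\|\le1$ and bounded $\kappa_i$. Move each $\lambda_i$ to a nearest point of a fixed net of $O(\varepsilon^{-2})$ points in $M_+$, fine enough to keep $\Omega_i\ge\varepsilon\gamma/4$ on $\mathcal K$.

Next add $\rho|K'\bar x_f|^2$ to $\Omega_i$. The decomposition $\mathcal Z=\mathcal K\oplus\mathcal K^\perp$ shows that some $\rho=O(1/\varepsilon)$ gives $\Omega_i\ge\varepsilon\gamma/8$ on $\mathcal Z$.

Split variations and forms at $\tau$:

$$\Omega_i=\Omega_i^-(z^-)+\Omega_i^+(X,z^+),$$

where $X\in\mathbb R^{n+2}$ is the augmented state at $\tau$. Define $W_i$ by

$$\langle W_iX,X\rangle=\min_{z^+}\big\{\Omega_i^+(X,z^+)-\tfrac{\varepsilon}{16}\gamma(z^+)\big\}.$$

The expression in braces is coercive in $z^+$ with constant $\varepsilon/16$, and its coefficients are $O(1/\varepsilon)$. Hence $\|W_i\|=O(\varepsilon^{-3})$.

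For the state $X$ reached by $z^-$, we have $\Omega_i^-+\langle W_iX,X\rangle\ge\varepsilon\gamma(z^-)/8$ and $|X|^2=O(\gamma(z^-))$. We may therefore lower $W_i$ slightly, to a matrix whose entries have $O(\log(1/\varepsilon))$ binary digits, and obtain

$$\Omega_i^-+\langle W_iX,X\rangle\ge\tfrac\varepsilon{16}\gamma(z^-),\qquad \Omega_i^+-\langle W_iX,X\rangle\ge\tfrac\varepsilon{16}\gamma(z^+). \tag{18}$$

Take $y=(\lambda_i,W_i)_{i\le N}$. Each side accepts $y$ if its own inequalities in (18) hold for some choice of its own parts of the $\ell_i$, subject to $\ell_{N+1}=-\ell_1$. The right side also chooses $\rho$ and the $\kappa_i\ge0$.

If both sides accept, adding their inequalities gives Condition $\mathcal B$, as in Sect. 3.1. This proves the next theorem.

**Theorem 2.** *Let a split family have common data (3), $K'$ and $M_+$, where $M_+$ is bounded and of dimension at most two, and let the coefficients of (4) be uniformly bounded. For $0<\varepsilon\le1/2$, it has a valid $\varepsilon$-complete sweep test of size $O(\varepsilon^{-1/2}\log(1/\varepsilon))$. If $\dim M_+\le1$, size $O(\log(1/\varepsilon))$ suffices.*

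## 5 Example: Lower Bounds for All Sweep Tests

### 5.1 The Family of Problems

Identify $\mathbb R^2$ with $\mathbb C$, with its real scalar product $\langle\cdot,\cdot\rangle$. Let $[t_0,t_f]=[-3,8\pi]$ and $\tau=4\pi$. Fix three smooth functions:

- a real function $\chi_0$, supported in $(-3,-2)$, with $\int\chi_0^2\,dt=1$;
- a real function $\chi$, supported in $(0,4\pi)$, with $\sum_{j\in\mathbb Z}\chi(t+2\pi j)^2=1$;
- a complex function $\nu$ with $|\nu|\le1$, $\nu=0$ for $t\le-1$, and $\nu=e^{it}$ for $t\ge0$.

Let $\Phi_-=\Phi_+$ be the set of real trigonometric polynomials of maximum norm at most $1/2$. For $0<h\le1$ put $R=\cosh h$, $\eta=(R-1)/4$ and

$$c(t)=\sqrt{\frac{\eta\sinh h}{2\pi}}\Big(\chi(t)\sqrt{1+\phi_-(t)}+\chi(t-4\pi)\sqrt{1-\phi_+(t)}\Big).$$

The states are $x_1,x_2\in\mathbb C$ and $x_3\in\mathbb R$, all initially zero. The controls are $u\in[0,1]$ and $v\in\mathbb C$. The problem is

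$$\text{Minimize }J=x_3(t_f)-(R+1-2\eta)|x_1(t_f)|^2,\qquad K=x_2(t_f)+x_1(t_f)^2=0, \tag{19}$$

$$\begin{aligned}\dot x_1&=\chi_0v,\\ \dot x_2&=-\nu\big((t+2)u+|v|^2\big),\\ \dot x_3&=(t+2)u+R|v|^2+2c\langle x_1,v\rangle.\end{aligned} \tag{20}$$

The process $\Pi$ has $v=0$, with $u=1$ for $t<-2$ and $u=0$ for $t>-2$. This defines a split family $\mathcal F_h$.

The adjoint variables are the constants $(0,\beta,1)$, where $\beta\in\mathbb C$. Along the reference trajectory,

$$H=(1-\langle\beta,\nu\rangle)(t+2)u+\omega|v|^2,\qquad\omega=R-\langle\beta,\nu\rangle.$$

Thus $M_0=\{|\beta|\le1\}$, $M_+=\{|\beta|<1\}$ and $D^1(H)=1$. Moreover, $\omega\ge4\eta$ on $M_0$.

The critical cone is all of $\mathcal Z$. The form is $\Omega=\xi^2+2q(\beta,\bar v)$, where

$$q(\beta,v)=\langle\beta,w^2\rangle-(R+1-2\eta)|w|^2+\int\big(\omega|v|^2+2c\langle w,v\rangle\big)dt,\qquad w=\int\chi_0v\,dt. \tag{21}$$

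The hypotheses of Theorem 2 hold with constants independent of $h$.

For arbitrary controls $(\tilde u,\tilde v)$, the increment $\Delta J$ of the cost satisfies the exact identity

$$\Delta J+\langle\beta,K\rangle=\int(1-\langle\beta,\nu\rangle)(t+2)(\tilde u-u)\,dt+q(\beta,\tilde v). \tag{22}$$

### 5.2 When the Process Is Optimal

Let $P_h$ be the Poisson operator

$$P_h\phi(\theta)=\frac1{2\pi}\int_0^{2\pi}\frac{\sinh h}{\cosh h-\cos(t-\theta)}\,\phi(t)\,dt.$$

It multiplies the $j$-th harmonic by $e^{-jh}$ and does not increase the maximum norm. For $\beta=e^{i\theta}$, the definition of $c$ gives

$$\int\frac{c^2}{\omega}\,dt=\eta\big(2-P_h(\phi_+-\phi_-)(\theta)\big)\le3\eta,\qquad\int\frac{c^2}{\omega^2}\,dt\le\frac34. \tag{23}$$

Given $v$, choose $\theta$ with $w^2=|w|^2e^{i\theta}$ and put $v^*=(\chi_0-c/\omega)w$. Completing the square in (21), we obtain

$$q(e^{i\theta},v)=\eta\,P_h(\phi_+-\phi_-)(\theta)\,|w|^2+\int\omega|v-v^*|^2dt. \tag{24}$$

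Optimality is therefore decided by comparing two functions on the circle, one from each side of $\tau$.

**Proposition 3.** *Let $\mu=\min_\theta P_h(\phi_+-\phi_-)(\theta)$.*

- *(a) If $\mu>0$, then Condition $\mathcal B$ holds with constant $h^2\mu/32$, and $\Pi$ is a global minimum.*
- *(b) If $\mu<0$, then $\Pi$ is not a weak local minimum.*

*Proof.* (a) By (23), $\|v^*\|_2^2\le2|w|^2$, so

$$\|v\|_2^2\le4\big(|w|^2+\|v-v^*\|_2^2\big).$$

Since $\mu\le1$ and $\omega\ge4\eta$, formula (24) gives $q(e^{i\theta},v)\ge C\|v\|_2^2$ with $C=\eta\mu/4\ge h^2\mu/32$. Global optimality follows from (22).

We also have $|w|\le\|v\|_2$. Hence replacing $\beta$ by $(1-C/4)\beta$ changes $2q$ by at most $C\|v\|_2^2$. Thus (5) holds with $M=\{|\beta|\le1-C/4\}$.

(b) Let $\theta\in[\pi,3\pi]$ attain the minimum. Take $\beta=e^{i\theta}$, $w=e^{i\theta/2}$ and $\tilde v=v^*$. Then $q(\beta,\tilde v)=\eta\mu$.

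The first integral in (23) is stationary at $\theta$, which means that $\int c^2\omega^{-2}\sin(t-\theta)\,dt=0$. Therefore

$$\int\nu|\tilde v|^2dt=\kappa e^{i\theta}\qquad\text{with }\kappa\in\mathbb R,\ |\kappa|\le\tfrac34.$$

For small $\delta>0$ put

$$\tilde u(t)=\frac{1-\kappa}{2(t+2)\sin\delta}\quad\text{for }|t-\theta|\le\delta,\qquad\tilde u=u\quad\text{elsewhere}.$$

These controls give $K=0$. By (22),

$$\Delta J=(1-\kappa)\Big(\frac{\delta}{\sin\delta}-1\Big)+\eta\mu,$$

which is negative when $\delta$ is small.

Fix such a $\delta$ and use the controls $(u+\alpha^2(\tilde u-u),\alpha\tilde v)$. Both $K$ and $\Delta J$ are multiplied by $\alpha^2$. For small $\alpha$ these controls are admissible, and they converge uniformly to the reference controls. ∎

### 5.3 Lower Bounds

Consider a valid sweep test for $\mathcal F_h$. Let $\|\phi\|_\infty,\|\tilde\phi\|_\infty\le1/4$ and $0<\mu\le1/4$. Suppose that the same $y$ certifies both $(\phi,\phi+\mu)$ and $(\tilde\phi,\tilde\phi+\mu)$. Then it also certifies $(\phi,\tilde\phi+\mu)$ and $(\tilde\phi,\phi+\mu)$. Proposition 3(b) forces

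$$\|P_h(\phi-\tilde\phi)\|_\infty\le\mu. \tag{25}$$

Let $\mathcal T_d$ be the $(2d+1)$-dimensional space of trigonometric polynomials of degree at most $d$. Let $B_d$ be its ball of radius $1/4$ in the maximum norm.

*Number of bits.* Take $\mu=1/32$, $h=32\sqrt\varepsilon\le1$ and $d=\lfloor1/h\rfloor$. By Proposition 3(a), an $\varepsilon$-complete test accepts $(\phi,\phi+\mu)$ for every $\phi\in B_d$.

All eigenvalues of $P_h$ on $\mathcal T_d$ are at least $1/e$. Hence

$$\operatorname{vol}(P_hB_d)\ge e^{-(2d+1)}\operatorname{vol}(B_d).$$

Choose a maximal subset of $P_hB_d$ whose mutual distances exceed $\mu$. The closed balls of radius $\mu$ about its points cover $P_hB_d$, so it has at least $(8/e)^{2d+1}\ge2^{1/h}$ points. By (25), these points require different values of $y$.

*Length of cycles.* Take $\xi=0$ and $\bar v=\chi_0w$ with $|w|=1$. Then

$$\tfrac12\Omega=\langle\beta,w^2\rangle-(1-2\eta),$$

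and $1-2\eta\ge\cos h$ for $h\le1$. A given multiplier makes this expression positive only for $w^2$ in an arc of length at most $2h$. Every cycle therefore has length at least $\pi/h$.

*Number of real parameters.* Now let $Y=\mathbb R^m$. Some regularity must be assumed, since one real number can encode all of $\phi_-$. Call the test *tame* if, for every $d$, the restrictions of $\mathcal R_\pm$ to $\mathcal T_d\times\mathbb R^m$ are definable in a common o-minimal expansion of the real field. This permits polynomial inequalities, exponentials, analytic functions on compact boxes, and quantifiers over real variables.

We use three facts from [7]:

- definable families of nonempty sets have definable selections;
- a definable map on an open set is continuous outside a definable set of smaller dimension;
- $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$ for every nonempty definable set $\Sigma$.

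Let $h=1$, and suppose that a valid tame test accepts every problem satisfying Condition $\mathcal B$. Choose $d$ with $2d\ge m$. Select definably a certificate $y(\phi,\mu)$ of $(\phi,\phi+\mu)$ on $\operatorname{int}B_d\times(0,1/4)$.

This selection is continuous outside a definable set $\Sigma$ of dimension at most $2d+1$. The points of $\overline\Sigma$ with $\mu=0$ form a set of dimension at most $2d$. Hence $y$ is continuous on $B'\times(0,\mu_0)$ for some $\mu_0>0$ and some closed ball $B'$ of positive radius, with centre $\phi_0$.

For each $\mu<\mu_0$, the Borsuk–Ulam theorem gives antipodal points $\phi_0\pm\zeta\in\partial B'$ with the same certificate. By (25), $2\|P_1\zeta\|_\infty\le\mu$. This is impossible for small $\mu$, because $\|\zeta\|_\infty$ is fixed and $P_1$ is injective on $\mathcal T_d$.

We collect these conclusions in the main theorem.

**Theorem 3.** *The smooth problems (19), (20) have five real states, two terminal constraints, one switching and uniformly bounded coefficients in (3), (4). Let $0<\varepsilon\le2^{-10}$ and $h=32\sqrt\varepsilon$.*

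- *(a) Every valid $\varepsilon$-complete sweep test for $\mathcal F_h$ has size at least $\varepsilon^{-1/2}/32$. There is one of size $O(\varepsilon^{-1/2}\log(1/\varepsilon))$.*
- *(b) The family $\mathcal F_h$ contains problems that satisfy Condition $\mathcal B$ with constant $\varepsilon$ and whose Riccati cycles all have length at least $\pi\varepsilon^{-1/2}/32$. Thus the order in Theorem 1(b) is sharp.*
- *(c) For no finite $m$ does $\mathcal F_1$ have a valid tame sweep test with $Y=\mathbb R^m$ that accepts all problems satisfying Condition $\mathcal B$.*

*Remark.* In (a) and (b), the smallest eigenvalue of $H_{vv}$ over all multipliers and times is of order $\varepsilon$. In (c) it exceeds one, so that obstruction does not come from a degenerating Legendre condition.

Part (c) does not exclude criteria that pass a whole function of the multiplier through $\tau$, or that assert the absence of solutions of a boundary value problem, as in [6]. For multiplier sets of dimension three or more, Riccati cycles remain sufficient, but we make no claim about their necessity.
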